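# The Number of Rules Saved by Suitable Coverings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margot, Baudry, Guilloux and Wintenberger proposed to replace partitions by *suitable coverings* in rule-based regression, so that fewer rules are needed. We determine how large the saving can be. Consider $N$ rules of length at most $k$ on $d$ independent features. The rules may overlap, be only approximately accurate, and contradict each other. We show that if the covering is accurate, then so is a regression tree with about $N^{\rho}$ leaves, where $\rho=\min(k,\sqrt d)$. The error bound does not depend on $N$, $k$ or $d$. The exponent is optimal when $k\le\sqrt d$ or $d$ is a square, and within $1/2$ of optimal otherwise, even if trees are replaced by arbitrary partitions into boxes. It remains valid for each fixed design with a density, but becomes $d$ when the design is unrestricted.

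The proof uses the dual BKR inequality to find, in each cell of the tree, splitting directions that help to separate almost all rules with different conclusions.

***Keywords:*** Nonparametric regression, Data-dependent covering, Regression tree, Interpretability index, Dual BKR inequality.

## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$ with
$$Y=g^*(X)+Z,$$
where the noise $Z$ is centred with variance $\sigma^2$. The law $\mathbb Q$ of $X$ is called the design. As in Margot et al. (2019), we assume throughout that

- **(H1)** $Z$ and $X$ are independent;
- **(H2)** $|Y|\le L$ almost surely.

Our main result also requires that

- **(H3)** the coordinates of $X$ are independent.

Their marginal laws are arbitrary. The excess risk of a function $h$ is $\ell(g^*,h)=\int(g^*-h)^2\,d\mathbb Q$. The symbols $\mathbb Q_n$, $\mathbb E_n$ and $\mathbb V_n$ denote the empirical law, mean and variance of an i.i.d. sample of size $n$.

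### 1.1 Rules, coverings and trees

A *rule*, or box, is a nonempty product of $d$ intervals. Its *length* is the number of factors different from $\mathbb R$. A rule of length at most $k$ is the intersection of at most $2k$ coordinate half-spaces, which we call its *sides*. The *interpretability index* $Int(\mathcal C)$ of a finite collection of rules is the sum of their lengths. The redundancies $M(\mathcal C)$ and $m(\mathcal C)$ are the largest and the smallest number of rules containing a covered point.

The covering estimator $g_n$ of Margot et al. (2019) averages the responses of the observations that activate the same rules as the query point. It returns zero if the point is uncovered or there is no such observation. Their consistency theorem applies to *suitable* collections. Roughly speaking, these cover most of the design, and the variance of $Y$ on each rule is close to $\sigma^2$.

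A *tree* splits $\mathbb R^d$ recursively by tests $x_i\le a$ or $x_i<a$. Its leaves form a partition into boxes. A *tree function* is constant on each leaf.

### 1.2 Interpretability of coverings and of partitions

Coverings are meant to have a smaller index than partitions. Proposition 2.1 of Margot et al. (2019) gives an instance: isolating a cube takes two overlapping boxes, but $2d+1$ disjoint ones. We ask for the extreme case.

> If a suitable covering has $N$ rules, how many rules may an accurate partition need?

Cutting along all the sides gives at most $(2N+1)^d$ boxes. We show that under (H3) the exponent is governed instead by
$$\rho:=\min(k,\sqrt d).$$
For example, the simulations of Margot et al. (2019) use $k=3$ and $d=100$. For these parameters the optimal exponent is exactly $3$.

The closest earlier results concern Boolean functions. If both values of a function have certificates of length $k$, then $k^2$ queries determine it (Blum and Impagliazzo, 1987; Tardos, 1989). The reason is that certificates of opposite values share a variable. Smyth (2002) extended the quadratic bound to approximate certificates, and we borrow his use of the inequality of Kahn, Saks and Smyth (2011). Locating a real feature among the sides of the rules can take $2N+1$ branches, so these arguments lead to an exponent of order $k^2$. Without restriction on length or dimension, Ehrenfeucht and Haussler (1989) give a quasi-polynomial bound on the size of a Boolean tree, and Jukna et al. (1999) show that no polynomial bound holds.

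Trees that separate *disjoint* boxes have been studied in computational geometry, with exponents linear in $d$ (Dumitrescu et al., 2004; Hershberger et al., 2005). The rules of a suitable covering overlap, and rules with different conclusions may intersect. This difference matters: for a general design, we shall see that intersections of probability zero already force the exponent $d$.

The results are stated in Section 2, and the upper bound is proved in Section 3. Section 4 presents the examples that give the lower bounds. The proofs of Proposition 2.1 and of the corollaries are in the appendix.

## 2 Trees obtained from suitable coverings

### 2.1 The defect of a covering

We first recall the conditions of Margot et al. (2019). The list below gathers what we need from their Definition 2.1 and from the hypotheses of their Theorem 2.1.

**Definition 2.1.** Let $d$ be fixed and $\alpha\in[0,1/2)$. A sequence $(\mathcal C_n)$ of data-dependent finite collections of rules is *suitable* if the following hold for some $\beta_n,\varepsilon_n=o_{\mathbb P}(1)$ and some $\sigma_n^2=\sigma^2+O_{\mathbb P}(n^{\alpha-1/2})$.

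1. Each $r\in\mathcal C_n$ has $\mathbb Q_n(r)>n^{-\alpha}$, and the uncovered set has $\mathbb Q$-mass $o_{\mathbb P}(1)$.
2. The collection splits into significant rules $\mathcal C_n^s$ and insignificant rules $\mathcal C_n^i$, with
$$\mathbb V_n(Y\mid X\in r)-\sigma_n^2\le\begin{cases}\beta_n^2\,(\mathbb E_n[Y\mid X\in r]-\mathbb E_n[Y])^2,& r\in\mathcal C_n^s,\\ \varepsilon_n^2,& r\in\mathcal C_n^i.\end{cases}$$
3. When these classes are nonempty,
$$\frac{M(\mathcal C_n^s)}{m(\mathcal C_n^s)}=o_{\mathbb P}(\beta_n^{-2}\wedge n^{1/2-\alpha}),\qquad \frac{M(\mathcal C_n^i)}{m(\mathcal C_n^i)}=o_{\mathbb P}(\varepsilon_n^{-2}\wedge n^{1/2-\alpha}).$$

To obtain non-asymptotic statements we replace these conditions by one number. Put $\bar g_r=\mathbb E[g^*(X)\mid X\in r]$, with $\bar g_r=0$ if $\mathbb Q(r)=0$.

**Definition 2.2.** The *defect* of a finite collection of rules is
$$\Delta(\mathcal C):=\min_{\mathcal C'\subseteq\mathcal C}\Big\{\frac1{L^2}\sum_{r\in\mathcal C'}\int_r(g^*-\bar g_r)^2\,d\mathbb Q+\mathbb Q\Big(\mathbb R^d\setminus\bigcup_{r\in\mathcal C'}r\Big)\Big\}\in[0,1].$$

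For a partition, $L^2\Delta$ is the usual approximation error.

**Proposition 2.1.** *If $(\mathcal C_n)$ is suitable, then $\Delta(\mathcal C_n)=o_{\mathbb P}(1)$.*

*Remark 1.* A small defect, like suitability, requires rules that are accurate on their own. Without this requirement, $N$ half-spaces can generate a grid with about $(N/d)^d$ cells, and no exponent below $d$ is possible.

### 2.2 Main results

For integers $N,k\ge1$, set
$$N_*:=N\,(k+1+\log_2N)^{24k}.$$
For fixed $k$ we have $N_*=N^{1+o(1)}$.

**Theorem 2.1.** *Assume (H3). Let $\mathcal C$ consist of $N$ rules of length at most $k$, and let $\delta\in(0,1]$. There is a tree function $h$, bounded by $L$, such that*
$$\ell(g^*,h)\le205\,L^2\,\delta^{-3/2}\,\Delta(\mathcal C)^{1/5}.$$
*The tree has depth at most $(1+\delta)\rho\log_2N_*$, hence at most $N_*^{(1+\delta)\rho}$ leaves. All its tests are sides of rules of $\mathcal C$.*

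When $\Delta(\mathcal C)\to0$, one can let $\delta\to0$ slowly. The error then vanishes and the exponent tends to $\rho$.

The tree of Theorem 2.1 depends on $\mathbb Q$ and $g^*$, but it has a counterpart that depends only on the sample.

**Corollary 2.1.** *Assume (H3) and fix $\delta\in(0,1]$. Let $(\mathcal C_n)$ be a suitable sequence of collections of $N_n=o_{\mathbb P}(n)$ rules of length at most $k$, whose covering estimator $g_n$ is weakly consistent. Then there is a weakly consistent tree estimator with at most $(N_n)_*^{(1+\delta)\rho}$ leaves.*

Since $N\le Int(\mathcal C)+1$ and each leaf has length at most $d$, the same exponent compares the interpretability indices.

Independence can be traded for a constant that depends on the design.

**Corollary 2.2.** *Suppose that $\mathbb Q$ has a Lebesgue density. For $\varepsilon>0$ and $\delta\in(0,1]$ there are $\Delta_0>0$ and $B<\infty$, depending only on $\mathbb Q,\varepsilon,\delta$, with the following property. For every $g^*$ bounded by $L$ and every collection of $N$ rules of length at most $k$ with defect at most $\Delta_0$, some tree function $h$ with at most $B\,N_*^{(1+\delta)\rho}$ leaves satisfies $\ell(g^*,h)\le\varepsilon L^2$.*

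Our second theorem gives the lower bounds. The competing boxes may have any length.

**Theorem 2.2.** *Fix $1\le k\le d$. For each statement below there are $c>0$ and, for arbitrarily large $N$, a $\{0,1\}$-valued $g^*$ and $N$ rules of length at most $k$ for which it holds. These rules have defect zero and redundancy bounded independently of $N$.*

1. *Let $\mathbb Q$ be uniform on $[0,1)^d$. Let $a,q$ be positive integers with $a\le k$ and $a\le q\le\min(d,a^2)$. Every $h$ that is constant on the cells of a partition into at most $cN^{q/a}$ boxes has $\ell(g^*,h)\ge4^{-q-1}$. So does every additive model $h=\sum_jc_j\mathbf 1_{R_j}$ over arbitrary boxes with $\sum_j|c_j|\le cN^{q/a}$.*
2. *Let $\mathbb Q$ be uniform on $[0,1)^d$ and $a=\lfloor\rho\rfloor\ge2$. Every $h$ that is constant on the cells of a partition into at most $cN^{a/(32\ln a)}$ boxes has $\ell(g^*,h)>1/64$.*
3. *For a design that depends on $N$ and has a density on $[0,1)^d$ bounded by $2^{d+1}$, every $h$ that is constant on the cells of a partition into at most $cN^d$ boxes has $\ell(g^*,h)\ge1/(32d)$. Here the rules have length one.*

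*Remark 2.* If $k\le\sqrt d$ or $d$ is a square, the choice $a=\rho$, $q=\rho^2$ in the first statement matches Theorem 2.1. Otherwise we may take $a=\lfloor\sqrt d\rfloor$, $q=a^2$, or $a=\lceil\sqrt d\rceil$, $q=d$. One of these gives $q/a>\sqrt d-1/2$. The second statement shows that, up to a logarithmic factor, the exponent persists at an error level independent of $k$ and $d$. The third shows that $B$ in Corollary 2.2 must depend on the design when $d\ge2$.

## 3 Proof of Theorem 2.1

Most of the proof concerns $N$ rules of length at most $k$ that carry *labels* $\lambda(r)$ from an arbitrary finite set. Two rules are *discordant* if their labels differ. The *conflict set* $K$ consists of the points that lie in two discordant rules. We order the rules, and write $D_r$ for the set of points whose first activated rule is $r$.

We use the dual BKR inequality of Kahn et al. (2011), in the form given by Goldstein and Rinott (2007, Theorem 1.5).

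**Proposition 3.1.** *Let $X$ have independent coordinates and let $X'$ be an independent copy. Let $(f_a)$ and $(f'_b)$ be finite families of nonnegative measurable functions, depending only on the coordinates in $A_a$ and $A'_b$ respectively. Then*
$$\mathbb E\Big[\max_{A_a\cap A'_b=\emptyset}f_a(X)f'_b(X')\Big]\le\mathbb E\Big[\max_{a,b}f_a(X)f'_b(X)\Big].$$

### 3.1 Active directions

Let $R$ be a box and $r$ a rule that meets it. A side of $r$ is *live* in $R$ if it does not contain $R$. The set of directions of the live sides is denoted by $A_R(r)$, and its elements are the *active directions*. This set has at most $k$ elements and can only decrease when $R$ shrinks.

When conflicts are rare, most discordant pairs share an active direction.

**Lemma 3.1.** *Assume (H3) and $\mathbb Q(R)>0$. Put $\mu(r)=\mathbb Q(D_r\mid R)$. Then, summing over ordered pairs of rules that meet $R$,*
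$$\sum_{\substack{\lambda(r)\ne\lambda(r')\\ A_R(r)\cap A_R(r')=\emptyset}}\mu(r)\mu(r')\le4\,\mathbb Q(K\mid R).$$

*Proof.* The law $\mathbb Q(\cdot\mid R)$ is a product. On $R$, the indicator of $r$ depends only on the coordinates in $A_R(r)$.

Fix a set $S$ of labels. Apply Proposition 3.1 to the indicators of the rules labelled in $S$ and of those labelled outside $S$. Its right-hand side is at most $\mathbb Q(K\mid R)$. The sets $D_r\times D_{r'}$ are disjoint, so the terms with $\lambda(r)\in S$ and $\lambda(r')\notin S$ sum to at most $\mathbb Q(K\mid R)$.

Now average over a uniformly random $S$. Each ordered discordant pair is counted with probability $1/4$. ∎

### 3.2 Choice of the splitting directions

For $v\in\mathbb R^d$, write $v(A)=\sum_{i\in A}v_i$. The next lemma produces the exponent $\rho$. For pairwise intersecting sets with distinct labels, it is a dual form of the lower bound on the load of a quorum system (Naor and Wool, 1998). We need a version in which sets with equal labels are unconstrained and a few discordant sets are disjoint.

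**Lemma 3.2.** *Let $W$ be a finite set. Give each $r\in W$ a mass $\mu(r)>0$, a label $\lambda(r)$, and a set $A(r)\subseteq\{1,\dots,d\}$ of size at most $k$. Let $\omega$ be the sum of $\mu(r)\mu(r')$ over the ordered discordant pairs with $A(r)\cap A(r')=\emptyset$.*

*For every $\eta\in(0,1)$ there are a probability vector $v$ and a set $E\subseteq W$ with $\mu(E)\le\sqrt{2\omega/\eta}$ such that*
$$v(A(r))+v(A(r'))\ge\frac{2(1-\eta)}{\rho}\quad\text{for all discordant }r,r'\in W\setminus E.\tag{3.1}$$
*If $\omega=0$, this holds with $\eta=0$ and $E=\emptyset$.*

*Proof.* We may assume $W\neq\emptyset$. Put $\theta=\sqrt{2\omega/\eta}$ if $\omega>0$, and $\theta=\min_r\mu(r)$ if $\omega=0$. It suffices to obtain (3.1) with $\mu(E)<\theta$.

Call $u:W\to[0,\infty)$ a *load* if $u\le\mu$ and $u$ is a nonnegative combination of indicators of discordant pairs $\{r,r'\}$. Let $\mathcal Z$ be the compact convex set of vectors
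$$z=\frac1\theta\sum_ru(r)\,\mathbf 1_{A(r)},$$
where $u$ ranges over the loads of total mass $\theta$.

*Step 1: every $z\in\mathcal Z$ satisfies $\|z\|_2^2\ge1-\eta$.* Let $\pi_c$ be the mass that $u/\theta$ gives to the label $c$. Since $u$ is made of discordant pairs, $\pi_c\le1/2$.

Hence there are complex numbers $\xi_c$ of modulus one with $\sum_c\pi_c\xi_c=0$. To see this, merge the two smallest masses as long as at least four remain. All masses stay at most $1/2$, so the final two or three are the side lengths of a possibly flat triangle. Give each label the direction of its side.

Set $\gamma(r,r')=1-\operatorname{Re}\big(\xi_{\lambda(r)}\overline{\xi_{\lambda(r')}}\big)$. This number lies in $[0,2]$ and vanishes for equal labels. Moreover $\sum_{r,r'}u(r)u(r')\gamma(r,r')=\theta^2$. Therefore
$$\begin{aligned}\|z\|_2^2&\ge\|z\|_2^2-\Big\|\frac1\theta\sum_ru(r)\,\xi_{\lambda(r)}\mathbf 1_{A(r)}\Big\|_2^2\\&=\frac1{\theta^2}\sum_{r,r'}u(r)u(r')\,\gamma(r,r')\,\#\big(A(r)\cap A(r')\big)\ \ge\ 1-\frac{2\omega}{\theta^2}\ \ge\ 1-\eta.\end{aligned}$$

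*Step 2: choice of $v$.* Suppose that $\mathcal Z\ne\emptyset$. Let $z$ be its point of smallest Euclidean norm, and put $v=z/\|z\|_1$. Call a discordant pair *bad* if $z(A(r))+z(A(r'))<2\|z\|_2^2$. We have $\|z\|_1\le k$ and $\|z\|_1\le\sqrt d\,\|z\|_2$. A discordant pair that is not bad thus satisfies
$$v(A(r))+v(A(r'))\ge2\max\Big(\frac{\|z\|_2^2}{k},\frac{\|z\|_2}{\sqrt d}\Big)\ge\frac{2(1-\eta)}\rho.$$
If $\mathcal Z=\emptyset$, take any $v$ and call every discordant pair bad.

*Step 3: choice of $E$.* No load of mass $\theta$ is made of bad pairs only. Such a load would give $y\in\mathcal Z$ with $\langle z,y\rangle<\|z\|_2^2$, contradicting the minimality of $z$ in a convex set. By scaling, every load made of bad pairs has mass less than $\theta$.

Take such a load $u$ of maximal mass, and let $E=\{r:u(r)=\mu(r)\}$. Then $\mu(E)<\theta$. Every bad pair meets $E$, since otherwise $u$ could be increased along that pair. ∎

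### 3.3 Growth of the tree

We now build a tree that splits in each direction at a prescribed frequency. Weighted median cuts of boxes are a known device; see Chan (2013). Our weights record how often a rule has been split in one of its active directions.

**Lemma 3.3.** *Assign a probability vector $v_R$ to every box $R$, and let $T\ge1$ be an integer. There is a tree of depth at most $T$, grown in $T$ rounds and using only sides of the rules as tests, with the following property. If $R_1\supseteq\dots\supseteq R_T$ are the cells containing a given leaf at the start of each round, then every rule $r$ that meets the leaf satisfies*
$$\sum_{t=1}^Tv_{R_t}\big(A_{R_t}(r)\big)\le H:=\log_2N+2k\log_2(2T)+3.\tag{3.2}$$

*Proof.* Each cell carries a vector $V\in[0,\infty)^d$ and a weight for each rule that meets it. At the root, $V=0$ and all weights equal one. Children inherit $V$.

We first define a *split of $R$ in direction $i$*. Every rule with $i\in A_R(r)$ designates one of its live sides in that direction. If there is no such rule, nothing happens. Otherwise, each designated side cuts the real line into a lower and an upper part, and these cuts are totally ordered. We split $R$ along a weighted median of the designated cuts.

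In each child, discard the rules that miss it and update the other weights as follows.

- If $i\notin A_R(r)$, the weight is unchanged.
- If the designated side is still live, the weight is multiplied by $2$.
- Otherwise, the weight is multiplied by $2/T$.

The second case requires the designated cut to lie strictly on that child's side of the median. It therefore concerns at most half of the weight of the designating rules. Hence the total weight in each child is at most $1+2/T$ times the total weight in $R$.

In a round, each current cell $R$ replaces $V$ by $V+v_R$. Then, for each $i$ such that $\lfloor V_i\rfloor$ has increased, all current descendants of $R$ are split once in direction $i$. Along a path, the number of splits is at most the final value of $\sum_i\lfloor V_i\rfloor$, which is at most $T$.

Fix a leaf and a rule $r$ that meets it. Let $s$ count the splits on the path whose direction was active for $r$ at the time. The third update occurs at most $2k$ times, because each occurrence removes a live side. Comparing the final weight of $r$ with the total weight gives
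$$2^sT^{-2k}\le N(1+2/T)^T\le8N.\tag{3.3}$$

For $i\in A_{R_1}(r)$, let $t_i$ be the last $t$ with $i\in A_{R_t}(r)$. The direction $i$ is active for $r$ throughout the rounds before $t_i$. Its contribution to $s$ is therefore at least
$$\Big\lfloor\sum_{t<t_i}(v_{R_t})_i\Big\rfloor\ge\sum_{t\le t_i}(v_{R_t})_i-2.$$
Summing over at most $k$ directions bounds the left-hand side of (3.2) by $s+2k$. We conclude by (3.3). ∎

### 3.4 Labelling error

**Proposition 3.2.** *Assume (H3) and let $\delta\in(0,1]$. There is a tree with labelled leaves, of depth at most $(1+\delta)\rho\log_2N_*$ and using only sides of the rules as tests, such that*
$$\sum_r\mathbb Q\{x\in D_r:\text{the leaf of }x\text{ is not labelled }\lambda(r)\}\le42\,\delta^{-3/2}\sqrt{\mathbb Q(K)}.$$

*Proof.* Put $\eta=\delta/6$ and $T=\lfloor(1+\delta)\rho\log_2N_*\rfloor$. We first check that
$$(1-3\eta)\,T>\rho H.\tag{3.4}$$
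Let $y=k+1+\log_2N\ge2$. Then $\log_2N_*\le24y^2$, so $2T\le96y^3$ and $\log_2(2T)\le10\log_2y$. It follows that $H+1\le\log_2N_*$, whence $T>(1+\delta)\rho H$. Since $(1-\delta/2)(1+\delta)\ge1$, this proves (3.4).

For a box $R$ of positive mass, apply Lemma 3.2 to the rules with $\mu(r)=\mathbb Q(D_r\mid R)>0$ and to the sets $A_R(r)$. This gives $v_R$ and $E_R$. By Lemma 3.1,
$$\sum_{r\in E_R}\mathbb Q(D_r\mid R)\le\sqrt{8\,\mathbb Q(K\mid R)/\eta}.\tag{3.5}$$
For boxes of zero mass choose $v_R$ arbitrarily. Grow the tree of Lemma 3.3 with these vectors.

Call a rule $r$ *regular* in a leaf $F$ if $\mathbb Q(D_r\cap F)>0$ and $r\in E_{R_t}$ for at most $\eta T$ rounds $t$. Suppose that two discordant rules are regular in $F$. They satisfy (3.1) in at least $(1-2\eta)T$ rounds. Adding their inequalities (3.2) gives
$$2H\ge(1-2\eta)T\cdot\frac{2(1-\eta)}{\rho}\ge\frac{2(1-3\eta)T}{\rho},$$
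contrary to (3.4). So the regular rules of a leaf have a common label, which we give to the leaf. Leaves without a regular rule are labelled arbitrarily.

For $x\in D_r$, let $e(x)$ count the rounds in which $r\in E_R$, where $R$ is the cell of $x$ at the start of the round. Put $e(x)=0$ for uncovered $x$. Up to a null set, a labelling error implies $e(x)>\eta T$. The cells at the start of a round form a partition, so (3.5) and Jensen's inequality give
$$\mathbb E[e(X)]\le T\sqrt{8\,\mathbb Q(K)/\eta}.$$
By Markov's inequality, the error is at most $\sqrt8\,\eta^{-3/2}\sqrt{\mathbb Q(K)}\le42\,\delta^{-3/2}\sqrt{\mathbb Q(K)}$. ∎

*Remark 3.* Assumption (H3) enters only through Lemma 3.1. If $K$ is empty, two discordant rules that meet $R$ have disjoint intervals in some direction, and this direction is active for both. Lemma 3.2 then applies with unit masses and $\omega=0$. The tree makes no labelling error, with $\delta=0$ and for any design. Section 4.3 shows that $\mathbb Q(K)=0$ would not be enough.

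### 3.5 Approximation error

We return to Theorem 2.1 and rescale so that $L=1$. Write $\Delta=\Delta(\mathcal C)$, and keep only a subcollection attaining the minimum in Definition 2.2. If it is empty, then $\Delta=1$ and $h=0$ suffices. If $\Delta=0$, label each rule by $\bar g_r$. Then $\mathbb Q(K)=0$, and Proposition 3.2 gives a tree function with zero error.

In the remaining case, put
$$S(x)=\sum_{r\ni x}\big(g^*(x)-\bar g_r\big)^2.$$
The sum of $\mathbb E[S(X)]$ and the uncovered mass equals $\Delta$. The values $\bar g_r$ of the rules containing $x$ lie in an interval of length $\sqrt{2S(x)}$.

Cut the real line into bins of width $w$ with a uniformly random offset, and label $r$ by the bin containing $\bar g_r$. The probability that a given $x$ belongs to $K$ is at most $\sqrt{2S(x)}/w$. Hence some offset gives
$$\mathbb Q(K)\le\sqrt{2\Delta}/w.\tag{3.6}$$

Apply Proposition 3.2. On each leaf, let $h$ be the midpoint of its bin, clipped to $[-1,1]$. At a covered point without labelling error we have $(g^*-h)^2\le2S+w^2/2$. Elsewhere $(g^*-h)^2\le4$. If $p_{\rm err}$ denotes the labelling error, then
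$$\ell(g^*,h)\le4\Delta+w^2/2+4p_{\rm err}.\tag{3.7}$$
Here $p_{\rm err}\le42\,\delta^{-3/2}(2\Delta)^{1/4}w^{-1/2}$. The choice $w=\Delta^{1/10}$ yields
$$\ell(g^*,h)\le\big(4+\tfrac12+168\cdot2^{1/4}\big)\,\delta^{-3/2}\Delta^{1/5}\le205\,\delta^{-3/2}\Delta^{1/5}.$$
This proves Theorem 2.1. ∎

## 4 Illustrations

The three examples below prove Theorem 2.2. In each of them, $g^*$ is almost surely constant on every rule, the rules have positive mass, and they cover the design. Thus the defect is zero. With $Z=0$ and $\alpha>0$, each fixed collection also meets the conditions of Definition 2.1 for all large $n$, almost surely.

### 4.1 The sharp exponent

We use a periodic version of the tribes function of Ben-Or and Linial (1985). Divide the first $q$ coordinates into $a$ nonempty groups $G_1,\dots,G_a$, each of size at most $a$. Divide $[0,1)$ into $\nu$ equal *periods*. Let $b(t)=0$ on the first fraction $p$ of each period, and $b(t)=1$ on the rest. Put
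$$g^*(x)=1-\prod_{j=1}^a\Big(1-\prod_{i\in G_j}b(x_i)\Big).\tag{4.1}$$
A group is *full* if $b(x_i)=1$ for all its coordinates. So $g^*(x)=1$ exactly when some group is full.

We use two kinds of rules. The first selects a group and confines each of its coordinates to a component of $\{b=1\}$. The second selects one coordinate in each group and confines it to a component of $\{b=0\}$. These rules have length at most $a$ and cover $[0,1)^d$ with redundancy at most $a^a$. Their number satisfies
$$\nu^a\le N\le2(a\nu)^a.\tag{4.2}$$

Take $p=1/2$. In the spirit of the Fourier bound of Jukna et al. (1999), we test against
$$\chi(x)=\prod_{i\le q}\big(2b(x_i)-1\big).$$
In the expansion of (4.1), every monomial that omits a variable is orthogonal to $\chi$. The remaining monomial has coefficient $\pm1$. Hence $|\int g^*\chi\,d\mathbb Q|=2^{-q}$.

The integral of $2b-1$ over a subinterval of $[0,1)$ is at most $1/(2\nu)$ in absolute value. So $|\int_R\chi\,d\mathbb Q|\le(2\nu)^{-q}$ for every box $R$. If $h=\sum_jc_j\mathbf 1_{R_j}$ with $\sum_j|c_j|\le\nu^q/2$, then
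$$\ell(g^*,h)^{1/2}\ge\Big|\int(g^*-h)\chi\,d\mathbb Q\Big|\ge2^{-q-1}.$$
For a partition, clipping the values to $[0,1]$ does not increase the error and makes $\sum_j|c_j|$ at most the number of cells. With (4.2), this proves the first statement.

### 4.2 A constant error level

Keep (4.1), now with $a\ge2$ groups of size $a$, so that $q=a^2$. Choose $p$ with $(1-p)^a=1/a$; then $p\le(\ln a)/a$. We compare points with zero, one and two full groups. Such comparisons are familiar from partition bounds in query complexity; see Jain and Klauck (2010).

Suppose that $h$ is constant on the cells of a partition into $J$ boxes, and that $\ell(g^*,h)\le1/64$. After rounding to $\{0,1\}$, it differs from $g^*$ with probability at most $1/16$.

Draw $x^0$ from $\mathbb Q$ conditioned on having no full group. Obtain $x^j$ by moving each coordinate of $G_j$ with $b=0$ to a uniform point with $b=1$ in the same period. Then $x^j$ has law $\mathbb Q$ conditioned on $G_j$ being the only full group. Choose an ordered pair $j\ne l$ uniformly, and obtain $x^{jl}$ by making both moves.

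The events "no full group" and "exactly one full group" each have probability at least $1/4$. So with probability at least $1/2$, the rounded $h$ is correct at both $x^0$ and $x^j$, and these points lie in different cells. A box containing $x^j$ and $x^l$ also contains $x^0$. On this event, $x^{jl}$ is therefore separated from $x^j$ or from $x^l$. By symmetry,
$$\mathbb P\big(x^j\text{ and }x^{jl}\text{ lie in different cells}\big)\ge1/4.\tag{4.3}$$

Say that a direction $i\le q$ is *broken* at $x$ if the segment obtained by letting $x_i$ run through its period is not contained in one cell. Let $n_b(x)$ count the broken directions. Since cells are boxes, the event in (4.3) requires some $i\in G_l$ that is broken at $x^j$ and has $b(x_i^j)=0$.

Let $\mathbb Q_j$ be $\mathbb Q$ conditioned on $G_j$ being full. For fixed $j$, the law of $x^j$ is at most $4\mathbb Q_j$. Whether $i$ is broken does not depend on the position of $x_i$ within its period. For $i\notin G_j$ it follows that
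$$\mathbb Q_j\big(i\text{ is broken and }b(x_i)=0\big)=p\,\mathbb Q_j(i\text{ is broken}).$$
A union bound in (4.3) now gives
$$\frac1a\sum_{j=1}^a\int n_b\,d\mathbb Q_j\ge\frac{a-1}{16p}\ge s_0:=\frac{a^2}{32\ln a}.\tag{4.4}$$

Within a given cell, the direction $i$ can be broken only when $x_i$ lies in one of two periods. With $s=\lceil s_0\rceil$, this gives $\mathbb Q(n_b\ge s)\le J\,2^q(2/\nu)^s$. Since $\mathbb Q_j\le a\mathbb Q$, inequality (4.4) implies
$$s_0\le s-1+qa\,J\,2^q(2/\nu)^s.$$
As $s-1<s_0$, we obtain $J\ge c_a\nu^{s_0}$ for some $c_a>0$. With (4.2), this proves the second statement.

### 4.3 Dependent features

Divide $[0,1)^d$ into equal cubes indexed by $\{1,\dots,2\nu+1\}^d$. Let $\mathbb Q$ be uniform on the cubes whose index has exactly one even coordinate. There are $d\nu(\nu+1)^{d-1}$ of them, so the density is at most $2^{d+1}$. If the even coordinate equals $2t$, set $g^*=t\bmod2$ on the cube. The rules are the $N=d\nu$ slabs that fix one index at an even value. Any two of them intersect in a $\mathbb Q$-null set.

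Let $h$ be constant on the cells of a partition into $J\le(\nu-1)^d/2^{d+1}$ boxes. Pick the point at one fixed relative position in every cube, and identify these points with their indices. The partition divides them into at most $J$ discrete boxes.

Consider the $(\nu-1)^d$ points with all coordinates in $\{3,5,\dots,2\nu-1\}$. At most $2^dJ$ of them are corners of their box. Any other such point $y$ has two neighbours $y\pm e_i$ in its box. Both neighbours lie in the support, and $g^*$ takes different values at them. So $|g^*-h|\ge1/2$ at one of the two.

Each support point arises from at most two points $y$. Hence at least $(\nu-1)^d/4$ support points have error at least $1/2$. Averaging over the relative position gives
$$\ell(g^*,h)\ge\frac{(\nu-1)^d}{16\,d\nu(\nu+1)^{d-1}}\ge\frac1{32d}$$
for large $\nu$. This completes the proof of Theorem 2.2. ∎

## 5 Conclusion and perspectives

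A suitable covering can be polynomially smaller than every accurate partition. For independent features, and for each fixed design with a density, the degree is at most $\min(k,\sqrt d)$. Under the uniform design this degree is attained for short rules and in square dimensions. Over unrestricted designs the degree is $d$.

Several quantitative points remain open. When $k>\sqrt d$ and $d$ is not a square, our upper and lower exponents differ by less than $1/2$. At a constant error level they differ by a logarithmic factor. We do not claim that the power $1/5$ in Theorem 2.1 is optimal, and as it stands the theorem transfers consistency but does not preserve rates.

Finally, the redundancy in Section 4.1 is bounded in $N$ but grows with the length of the rules. The selection step of Margot et al. (2019) keeps the empirical mean redundancy below a fixed constant. It would be useful to know whether this constraint lowers the exponent.

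## Appendix

### Proof of Proposition 2.1

Boxes form a VC class. By Corollary 3.1 of Margot et al. (2019), the empirical and true conditional variances of $Y$ differ by $O_{\mathbb P}(n^{\alpha-1/2})$, uniformly over the boxes with $\mathbb Q_n(r)\ge n^{-\alpha}$. By (H1),
$$\mathbb V(g^*(X)\mid X\in r)=\mathbb V(Y\mid X\in r)-\sigma^2.$$
This quantity is therefore at most $4L^2\beta_n^2+O_{\mathbb P}(n^{\alpha-1/2})$ on $\mathcal C_n^s$, and at most $\varepsilon_n^2+O_{\mathbb P}(n^{\alpha-1/2})$ on $\mathcal C_n^i$.

Any collection $\mathcal D$ satisfies $\sum_{r\in\mathcal D}\mathbb Q(r)\le M(\mathcal D)$. The redundancy condition thus gives
$$a_n:=\sum_{\mathcal D\in\{\mathcal C_n^s,\,\mathcal C_n^i\}}\frac1{m(\mathcal D)}\sum_{r\in\mathcal D}\int_r(g^*-\bar g_r)^2\,d\mathbb Q=o_{\mathbb P}(1),$$
where empty classes are omitted.

Fix $t>0$, and keep each rule of a class $\mathcal D$ independently with probability $\min(1,t/m(\mathcal D))$. A covered point loses all its rules with probability at most $e^{-t}$. Averaging over this selection,
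$$\Delta(\mathcal C_n)\le ta_n/L^2+e^{-t}+o_{\mathbb P}(1).$$
Since $t$ is arbitrary, the result follows. ∎

### Proof of Corollary 2.1

Let $\widehat{\mathbb Q}_n$ be the product of the empirical marginals. Consider the tree functions whose depth and tests are as in Theorem 2.1 for $\mathcal C_n$. Among them, let $\hat h_n$ minimize $\int(g_n-h)^2\,d\widehat{\mathbb Q}_n$. Taking conditional means on the leaves, and zero on null leaves, we have $|\hat h_n|\le L$. This function depends only on the sample.

The sides of $\mathcal C_n$ cut each axis into at most $2N_n+1$ intervals. Both $g_n$ and the competing functions are constant on the cells of the resulting grid. Let $\tau_n$ be the total variation distance between $\mathbb Q$ and $\widehat{\mathbb Q}_n$ on this grid. Both laws are products, so $\tau_n$ is at most the sum of the $d$ marginal distances.

Unions of at most $u$ intervals form a class of VC dimension $2u$, on which the expected uniform deviation is $O(\sqrt{u/n})$ (Devroye and Lugosi, 2001, Chapters 3 and 4). Taking $u=\lceil\varepsilon n\rceil$ for arbitrarily small $\varepsilon$ and using $N_n=o_{\mathbb P}(n)$, we get $\tau_n=o_{\mathbb P}(1)$.

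Let $h_n$ be given by Theorem 2.1. Then
$$\int(g_n-\hat h_n)^2\,d\mathbb Q\le\int(g_n-h_n)^2\,d\mathbb Q+8L^2\tau_n\le2\ell(g^*,g_n)+2\ell(g^*,h_n)+8L^2\tau_n.$$
By Proposition 2.1 and the consistency of $g_n$, the right-hand side is $o_{\mathbb P}(1)$. Hence $\ell(g^*,\hat h_n)=o_{\mathbb P}(1)$. ∎

### Proof of Corollary 2.2

Take $L=1$ and fix $\tau>0$. There is a law $\mathbb Q'$ within total variation distance $\tau$ of $\mathbb Q$ whose density is constant on the cubes of a finite grid and zero outside. Start with a tree that isolates these cubes, and let $B$ be its number of leaves.

Select and label the rules as in Section 3.5. By (3.6), $\mathbb Q'(K)\le\sqrt{2\Delta_0}/w+\tau$. Apply Proposition 3.2 to the uniform law on each cube, and attach the resulting tree to that cube. Jensen's inequality bounds the total labelling error under $\mathbb Q'$. Returning to $\mathbb Q$, we find
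$$p_{\rm err}\le\tau+42\,\delta^{-3/2}\big(\sqrt{2\Delta_0}/w+\tau\big)^{1/2}.$$
Inequality (3.7) holds for any design. Its right-hand side is at most $\varepsilon$ once we choose $w$, and then $\tau$ and $\Delta_0$, small enough. ∎
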